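\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}

\title{How High a Rank Is Needed?\\ A Sharp Threshold for Stable Parameterizations of Equivariant Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Equivariant neural networks build many-body features by repeated Clebsch--Gordan products, and they discard every irreducible tensor whose weight exceeds a cutoff. The orthogonal path bases of \citet{shao} have no cutoff: for $N$ inputs of weight $L$, they pass through weights of about $NL/2$. We determine the smallest cutoff that keeps the numerical stability of an orthogonal basis. For $O(3)$ it is $2L/\sqrt3$, up to $O(\sqrt{L\log L})$, and it does not grow with $N$. Above this threshold, every equivariant multilinear map is an exact combination of truncated coupling trees, with coefficient norm at most $1+O(1/L)$ times its norm in the path basis. Below it, an explicit trilinear map is still representable but needs coefficients exponential in $L$. The same threshold governs gated networks of bounded depth and arbitrary width on real inputs, even when only approximation is required. We further extend the theory to every compact connected Lie group, where the threshold equals a Steinitz-type constant of the Lie algebra. For $SO(n)$, with weights measured by Cartesian rank, it is $\Theta(n^{3/2})\,L$ as $L\to\infty$.
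\end{abstract}

\section{Introduction}

Equivariant networks for physics and chemistry store their features as irreducible tensors of $O(3)$ and combine them by Clebsch--Gordan (CG) products \citep{batzner,mace}. A basic design parameter is the \emph{cutoff}, the largest weight that a feature may have. An irreducible Cartesian tensor (ICT) of weight $l$ first appears in rank $l$, so the cutoff is also the largest Cartesian rank that has to be stored. Raising it is expensive, and it tends to improve accuracy.

Motivated by this, \citet{shao} make high ranks accessible. They contract CG matrices along the paths of a parentage scheme and obtain an orthogonal basis of the equivariant maps
\begin{equation}\label{eq:maps}
V_{l_1}\otimes\dots\otimes V_{l_N}\longrightarrow V_{l_0},
\end{equation}
where $V_l$ is the irreducible space of weight $l$. One reason they give for wanting orthogonality is stability: in a poorly conditioned basis, a map of norm one may need enormous parameters. Their basis has a price, however. When all $l_j$ equal $L$, its paths climb to weight $\lfloor (N+1)/2\rfloor L$. This raises the question of how high the weights must really go if the parameters are to stay bounded.

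A dimension count cannot answer it. With three inputs, the paths of weight at most $L$, taken in different orders of the factors, already span the whole space (Section~\ref{sec:example}). We show that this spanning set is exponentially ill-conditioned, and that about $15.5\%$ more weight repairs it for any number of inputs.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all sufficiently large integers $L$.
\begin{enumerate}
\item[1)] Let $K\ge 2L/\sqrt3+C\sqrt{L\log L}$. For every $N$ and all $l_0,\dots,l_N\le L$, every equivariant map \eqref{eq:maps} of norm one is a linear combination of normalized coupling trees with all weights at most $K$, whose coefficient vector satisfies $\norm{w}_2^2\le(1-1/L)^{-1}$.
\item[2)] Let $L\le K\le(2/\sqrt3-\varepsilon)L$ with $\varepsilon>0$. There is an equivariant map $V_L^{\otimes3}\to V_L$ of norm one for which every such combination has $\norm{w}_2\ge C^{-1}L^{-3/4}e^{\varepsilon^2L/4}$.
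\end{enumerate}
\end{theorem}

The number $2/\sqrt3$ is the length of the sum of two unit vectors pointing to vertices of a regular tetrahedron. The geometric core of the proof is that no closed polygon in space is harder to sum than the one formed by these four vectors.

\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
Source & Couplings & Cutoff & Worst-case $\norm{w}_2$\\
\midrule
\citet{shao} & one chain & $\lfloor (N+1)/2\rfloor L$ & $1$\\
Corollary~\ref{cor:chain} & all chains & $\theta L$, $\theta<\sqrt6/2$ & at least $e^{\Omega(L)}$\\
Theorem~\ref{thm:main} & all trees & $\theta L$, $\theta<2/\sqrt3$ & at least $e^{\Omega(L)}$\\
Theorem~\ref{thm:main} & all trees & $2L/\sqrt3+O(\sqrt{L\log L})$ & at most $1+O(1/L)$\\
\bottomrule
\end{tabular}
\caption{Coefficients needed for $O(3)$-equivariant maps of norm one. The worst case is taken over $N$ and over input and output weights at most $L$.}
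\label{tab:compare}
\end{table}

Our contributions are the following (see also Table~\ref{tab:compare}).
\begin{itemize}
\item We find the sharp stable cutoff for $O(3)$, uniformly in the number of inputs.
\item We show that below the threshold, no gated CG network of bounded depth and subexponential parameters approximates a certain quartic invariant, whatever its width. Above the threshold, layers of norm at most $2$ compute it exactly.
\item We identify the threshold for every compact connected Lie group, and determine its order of growth for $SO(n)$.
\item We show that chain-like paths need a strictly higher cutoff than general trees.
\end{itemize}

Section~\ref{sec:prelim} recalls coupling trees and coherent vectors, and Section~\ref{sec:problem} states the problems. Section~\ref{sec:threshold} proves Theorem~\ref{thm:main}. Section~\ref{sec:networks} treats networks and Section~\ref{sec:groups} treats other groups. Sections~\ref{sec:related}--\ref{sec:conclusion} contain related works, a discussion, and the conclusion. Supporting lemmas are proved in Appendix~\ref{sec:proofs}.

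\section{Preliminaries}\label{sec:prelim}

\subsection{Groups and Weights}

Let $G$ be a compact connected Lie group with Lie algebra $\mathfrak g$. The elements $\zeta\in i\mathfrak g$ act as Hermitian operators in unitary representations. Let $E$ be the real dual of $i\mathfrak g$. We fix a $G$-invariant norm $\norm{\cdot}$ on $E$, with dual norm $\norm{\cdot}_*$. The irreducible representation $V_\lambda$ has highest weight $\lambda\in E$, and we call $\norm{\lambda}$ its \emph{weight}.

The letter $C$ denotes constants that depend only on $G$ and the norm, and may change from line to line. For $L\ge2$ there are at most $L^C$ irreducible representations of weight at most $L$. By Weyl's formula, each has dimension at most $L^C$.

The main case is $G=SO(3)$. There $E$ is the Euclidean space $\R^3$, and $V_l$ has weight $l$. Our results for $SO(3)$ hold equally for $O(3)$, because the parity of an intermediate tensor is the product of the parities of its inputs. The CG matrices of $SO(3)$ can be chosen real, so real maps get real coefficients below.

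\subsection{Coupling Trees and Tree Matrices}

Fix $\lambda_0,\dots,\lambda_N$ and put
\[
\mathcal V=V_{\lambda_1}\otimes\dots\otimes V_{\lambda_N},\qquad \HH=\mathrm{Hom}_G(V_{\lambda_0},\mathcal V).
\]
The equivariant $N$-linear maps are the adjoints $f^*$ of the elements $f\in\HH$. By Schur's lemma, $f^*f$ is a scalar, which we denote by $\norm{f}^2$. This is the Frobenius norm, normalized so that isometries have norm one. An equivariant operator on $\mathcal V$ acts on $\HH$ by composition, and norm bounds and operator inequalities pass from $\mathcal V$ to $\HH$.

A \emph{coupling tree} $T$ is a rooted binary tree with leaves $1,\dots,N$. We identify a node with the set $S$ of leaves below it. There are $(2N-3)!!\le2^NN!$ coupling trees. Choose an irreducible representation at each internal node, with $V_{\lambda_0}$ at the root, and a member of an orthonormal basis of CG isometries at each branching. Their composition is a \emph{tree matrix} $P\in\HH$. For each fixed $T$, the tree matrices form an orthonormal basis of $\HH$. If $T$ is a \emph{chain}, which adds one leaf at a time, they are the normalized path matrices of \citet{shao}.

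Let $\Pi^S_{\le K}$ be the orthogonal projection of $\bigotimes_{j\in S}V_{\lambda_j}$ onto its components of weight at most $K$, extended by the identity on the other factors. We omit $S$ when it consists of all factors. These projections are equivariant, and they commute for nested or disjoint sets.

\subsection{Coherent Vectors}

A \emph{coherent vector} in $V_\lambda$ is the image of a unit highest weight vector under an element of $G$. Its \emph{momentum} $m(c)\in E$ is given by $m(c)(\zeta)=\langle c,\zeta c\rangle$, and $\norm{m(c)}=\norm{\lambda}$. For a product $c=c_1\otimes\dots\otimes c_k$ of coherent vectors, we write $m_S=\sum_{j\in S}m(c_j)$, and $m$ for the sum over all $j$. Such a product has total weight close to $\norm{m}$.

\begin{lemma}[Concentration]\label{lem:conc}
There is a constant $b>0$, with $b=1/4$ for $SO(3)$, such that for every product $c$ of $k$ coherent vectors of weight at most $L$, where $L\ge2$, and every $r\ge0$:
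\begin{enumerate}
\item[1)] if $K\le\norm{m}-r$, then $\norm{\Pi_{\le K}c}^2\le e^{-r^2/(4bkL)}$;
\item[2)] if $K\ge\norm{m}+r$, then $\norm{(I-\Pi_{\le K})c}^2\le(kL)^Ce^{-r^2/(4bkL)}$.
\end{enumerate}
\end{lemma}

Let $\nu$ be the product of the invariant probability measures on the coherent vectors of the factors of $\mathcal V$. For a measurable set $A$ of coherent products, put
\[
\Theta_A=\dim\mathcal V\int_A cc^*\,d\nu(c).
\]
By Schur's lemma in each factor, the integral over all products is $I$. Hence $0\le\Theta_A\le I$. The operator $\Theta_A$ is equivariant if $A$ is invariant under the diagonal action of $G$.

\begin{lemma}[Localization]\label{lem:loc}
Let $\Pi$ be an orthogonal projection with $\norm{(I-\Pi)c}^2\le\eta$ for all $c\in A$. Then
\[
\norm{(I-\Pi)\Theta_A(I-\Pi)}\le\eta\dim\mathcal V,\qquad
\norm{\Theta_A-\Pi\Theta_A\Pi}\le2\sqrt{\eta\dim\mathcal V}.
\]
If $A$ and $\Pi$ involve only the factors in $S$, then $\dim\mathcal V$ may be replaced by $\prod_{j\in S}\dim V_{\lambda_j}$.
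\end{lemma}

\section{Problem Formulation}\label{sec:problem}

From now on, $\norm{\lambda_j}\le L$ for $0\le j\le N$, and $K\ge L\ge2$.

\subsection{Stable Truncation of the Equivariant Space}

\begin{definition}
A tree matrix is \emph{admissible} if all its weights are at most $K$. An \emph{admissible expansion} of $f\in\HH$ is an identity $f=\sum_Pw_PP$, where $P$ runs over the admissible tree matrices of all coupling trees. The \emph{frame operator} on $\HH$ is
\[
F=\sum_T\Pi_T,\qquad\text{where }\ \Pi_T=\prod_{S\in T}\Pi^S_{\le K}.
\]
\end{definition}

On $\HH$, the operator $\Pi_T$ projects onto the span of the admissible tree matrices of $T$. If $F\ge\varphi I$ with $\varphi>0$, then $w_P=\langle P,F^{-1}f\rangle$ defines an admissible expansion with
\begin{equation}\label{eq:frame}
\norm{w}_2^2=\langle f,F^{-1}f\rangle\le\norm{f}^2/\varphi .
\end{equation}
Our first problem is to find the least ratio $K/L$ at which $\norm{w}_2/\norm{f}$ can be kept bounded as $L\to\infty$. The answer will be the following number.

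\begin{definition}[Tree constant]\label{def:tau}
The \emph{tree constant} $\tau$ of $(E,\norm{\cdot})$ is the least number with the following property. Whenever $y_1,\dots,y_N$ and their sum all have norm at most $1$, there is a coupling tree all of whose nodes $S$ satisfy $\norm{\sum_{j\in S}y_j}\le\tau$.
\end{definition}

Clearly $\tau\ge1$. The proof of Theorem~\ref{thm:son} shows that $\tau$ is finite in every finite-dimensional space.

\subsection{Networks with a Cutoff}

A network can reuse its inputs and apply nonlinear gates, so it might escape a lower bound on multilinear expansions. Our second problem is to decide whether it does.

\begin{definition}[CG network]\label{def:net}
A \emph{CG network} of cutoff $K$, depth $d\ge1$ and parameter bound $B\ge1$ computes
\[
h_0=(1,x_1,\dots,x_N),\qquad h_{t+1}=W_t(s_t)\,(h_t\otimes h_t)\quad(0\le t<d).
\]
Each $h_t$ lies in a real orthogonal representation of $SO(3)$ with weights at most $K$ and arbitrary finite multiplicities, and $s_t$ is its component of weight $0$. The $W_t(s)$ are equivariant linear maps whose operator norms satisfy $\norm{W_t(s)}\le B$ and $\norm{W_t(s)-W_t(s')}\le B\norm{s-s'}$.
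\end{definition}

This includes CG products, channel mixing, skip connections, and Lipschitz gates driven by scalars. The features may be stored as Cartesian tensors of rank at most $K$, since the ICT decomposition is an orthogonal change of basis.

\section{The Stable Cutoff}\label{sec:threshold}

We first compute the tree constant of $\R^3$. We then prove stability above $\tau L$ for every group, and instability below it for $O(3)$.

\subsection{The Tree Constant of Three-Dimensional Space}

\begin{theorem}\label{thm:geom}
The tree constant of the Euclidean space $\R^3$ is $2/\sqrt3$.
\end{theorem}

\begin{proof}
Let $n_1,\dots,n_4$ be unit vectors with $n_a\cdot n_{a'}=-1/3$ for $a\ne a'$. The first three have a sum of length $1$, and any two have a sum of length $2/\sqrt3$. Hence $\tau\ge2/\sqrt3$.

For the upper bound, adjoin $y_0=-\sum_{j\ge1}y_j$ as a further leaf. We then have a family in the unit ball with sum zero. We seek an unrooted trivalent tree on it in which the vectors on either side of each edge have a sum of length at most $2/\sqrt3$. This is trivial for at most three vectors. For four or more, we claim that \emph{some two or three of the vectors have a sum of length at most $1$}.

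Suppose that no two do. Then no vector is zero, and for $i\ne j$,
\begin{equation}\label{eq:pair}
2\,y_i\cdot y_j>1-\abs{y_i}^2-\abs{y_j}^2\ge-\abs{y_i}^2 .
\end{equation}
By Carath\'eodory's theorem, after relabeling, $t_1y_1+\dots+t_4y_4=0$ with $0\le t_j\le t_1=1$. Since $y_1\neq0$, the numbers $t_2,t_3,t_4$ are not all zero. Taking the inner product with $y_1$ and using \eqref{eq:pair} gives $t_2+t_3+t_4>2$. Thus $u_j=1-t_j\ge0$ satisfy $\sum_ju_j<1$, and
\[
s:=y_1+y_2+y_3+y_4=\sum_{j=1}^4u_jy_j .
\]
Choose $i\in\{1,\dots,4\}$ with $s\cdot y_i$ maximal. This maximum is nonnegative, because the four products add up to $\abs{s}^2$. Therefore $\abs{s}^2=\sum_ju_j\,s\cdot y_j\le s\cdot y_i$, and
\[
\abs{s-y_i}^2=\abs{s}^2-2\,s\cdot y_i+\abs{y_i}^2\le1 .
\]
The vector $s-y_i$ is a sum of three members of the family, which proves the claim.

If three vectors $p,q,v$ of the unit ball have their sum in the unit ball, then
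\[
\abs{p+q}^2+\abs{p+v}^2+\abs{q+v}^2=\abs{p}^2+\abs{q}^2+\abs{v}^2+\abs{p+q+v}^2\le4 .
\]
So two of them have a sum of length at most $2/\sqrt3$, and we join those two first. In either case of the claim, we can now replace the pair or triple by its sum. This gives a smaller zero-sum family in the unit ball, and induction finishes the proof.
\end{proof}

\subsection{Above the Threshold}

In this subsection $G$ is arbitrary. The idea is to divide the coherent products according to which tree suits their momenta, and to turn this division into a decomposition of the identity.

\begin{proposition}\label{prop:partition}
If $K\ge\tau L+CN\sqrt{L\log(NL)}$, there are operators $H_T$ on $\HH$ with
\[
0\le H_T\le\Pi_T,\qquad\Bigl\lVert\sum_TH_T-I\Bigr\rVert\le1/L .
\]
In particular, $F\ge(1-1/L)I$.
\end{proposition}

\begin{proof}
Let $r=C_1N\sqrt{L\log(NL)}$, with $C_1$ chosen below, and assume $K\ge\tau(L+r)+r$. Put
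\[
\eta=e^{-r^2/(4bNL)}=(NL)^{-C_1^2N/(4b)}.
\]
Let $A_\infty$ be the set of coherent products with $\norm{m}>L+r$. Lemmas~\ref{lem:conc} and~\ref{lem:loc} give $\norm{\Pi_{\le L}\Theta_{A_\infty}\Pi_{\le L}}\le\eta\dim\mathcal V$. Since $\norm{\lambda_0}\le L$, this bounds the norm of $\Theta_{A_\infty}$ on $\HH$.

For every other product, Definition~\ref{def:tau} provides a tree whose nodes satisfy $\norm{m_S}\le\tau(L+r)$. Order the trees, and let $A_T$ be the set of products outside $A_\infty$ for which $T$ is the first such tree. These sets are $G$-invariant, and
\[
\Theta_{A_\infty}+\sum_T\Theta_{A_T}=I .
\]
For $c\in A_T$, Lemma~\ref{lem:conc} gives
\[
\norm{(I-\Pi_T)c}^2\le\sum_{S\in T}\norm{(I-\Pi^S_{\le K})c}^2\le(NL)^C\eta .
\]
Set $H_T=\Pi_T\Theta_{A_T}\Pi_T$, so that $0\le H_T\le\Pi_T$. By Lemma~\ref{lem:loc} and $\dim\mathcal V\le L^{CN}$, we have on $\HH$
\[
\Bigl\lVert\sum_TH_T-I\Bigr\rVert\le\eta L^{CN}+2^{N+1}N!\sqrt{(NL)^C\eta L^{CN}} .
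\]
This is at most $1/L$ once $C_1$ is large enough.
\end{proof}

For fixed $N$, this decomposition involves essentially no cancellation. The pieces $f_T=H_T(\sum_{T'}H_{T'})^{-1}f$ add up to $f$, each lies on one tree, and every signed sum of them has norm at most $\frac{L+1}{L-1}\norm{f}$.

It remains to remove $N$ from the cutoff. The weight of a large node fluctuates too much for one choice of tree to control it, so we merge a bounded number of inputs at a time.

\begin{lemma}[Many short sums]\label{lem:many}
There are $k_0,N_0$ and $\delta>0$, depending only on $(E,\norm{\cdot})$, with the following property. Let $N\ge N_0$, and let $y_1,\dots,y_N$ lie in the unit ball with $\norm{\sum_jy_j}\le\delta N$. Then for some $2\le k\le k_0$, at least $\delta N^k$ sets $S$ of size $k$ satisfy $\norm{\sum_{j\in S}y_j}\le1/2$.
\end{lemma}

\begin{theorem}\label{thm:upper}
If $K\ge\tau L+C\sqrt{L\log L}$, then $F\ge(1-1/L)I$ for every $N$. Moreover, the condition number of $F$ is at most $C^N$, independently of $L$.
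\end{theorem}

\begin{proof}
We may assume that $L\ge L_0$ for a large constant $L_0$. For smaller $L$, apply the result with $L_0$ and enlarge $C$. Let $\varphi_N$ be the infimum of the least eigenvalue of $F$ over all $\lambda_0,\dots,\lambda_N$ of weight at most $L$ with $\HH\neq0$. Put $N_1=\max(N_0,k_0,2/\delta)$. For $N<N_1$, Proposition~\ref{prop:partition} gives $\varphi_N\ge1-1/L$. Now let $N\ge N_1$.

\smallskip
\emph{Step 1: small subtrees cover the space.} Let $\alpha$ run over the coupling trees on subsets $S_\alpha\subseteq\{1,\dots,N\}$ of size $2\le\abs{\alpha}\le k_0$. Define
\begin{align*}
\Pi_\alpha&=\Pi^{S_\alpha}_{\le L}\prod_{S\in\alpha}\Pi^S_{\le K},\\
A_\alpha&=\bigl\{c:\ \norm{m_{S_\alpha}}\le L/2,\ \ \norm{m_S}\le\tau L\text{ for all }S\in\alpha\bigr\}.
\end{align*}
Both involve at most $k_0$ factors. Apply Lemmas~\ref{lem:conc} and~\ref{lem:loc} with $r=C_2\sqrt{L\log L}$, where $C_2$ is a large constant. Choosing $L_0$ and $C$ large ensures $r\le L/2$ and $r\le K-\tau L$. We obtain
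\begin{equation}\label{eq:local}
\Theta_{A_\alpha}\le\Pi_\alpha+L^{-1}I .
\end{equation}
Let $A_\infty=\{c:\norm{m}>\delta NL\}$. On this set $\norm{m}-L\ge\delta NL/2$. By the same two lemmas, the norm of $\Theta_{A_\infty}$ on $\HH$ is at most $(L^Ce^{-\delta^2L/(16b)})^N\le1/4$.

Outside $A_\infty$, apply Lemma~\ref{lem:many} to $y_j=m(c_j)/L$, and then Definition~\ref{def:tau} to each set that it provides. This gives $\sum_\alpha N^{-\abs{\alpha}}\mathbf 1_{A_\alpha}(c)\ge\delta$. Integrating against $cc^*$,
\[
\sum_\alpha N^{-\abs{\alpha}}\Theta_{A_\alpha}\ge\delta\,(I-\Theta_{A_\infty}).
\]
Since $\sum_\alpha N^{-\abs{\alpha}}\le C$, inequality \eqref{eq:local} yields, on $\HH$,
\begin{equation}\label{eq:cover}
\sum_\alpha N^{-\abs{\alpha}}\Pi_\alpha\ge\Bigl(\frac{3\delta}{4}-\frac CL\Bigr)I\ge\frac\delta2\,I .
\end{equation}

\emph{Step 2: contraction of a subtree.} The range of $\Pi_\alpha$ in $\HH$ is an orthogonal sum, indexed by the admissible tree matrices of $\alpha$ with root weight at most $L$. Each summand is a space of the same kind as $\HH$, with $N-\abs{\alpha}+1$ inputs of weight at most $L$.

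The trees $T$ that contain $\alpha$ as the full subtree below a node correspond to the trees $T'$ on the contracted set of inputs. For such $T$, the projection $\Pi_T$ commutes with $\Pi_\alpha$ and acts as $\Pi_{T'}$ on each summand. Hence
\[
\sum_{T\supset\alpha}\Pi_T\ge\sum_{T\supset\alpha}\Pi_T\Pi_\alpha\ge\varphi_{N-\abs{\alpha}+1}\Pi_\alpha .
\]
A tree has $N-1$ internal nodes, so it contains fewer than $N$ of the $\alpha$. Summing over $\alpha$ and using \eqref{eq:cover},
\begin{equation}\label{eq:rec}
\varphi_N\ge\frac\delta2\min_{2\le k\le k_0}N^{k-1}\varphi_{N-k+1}.
\end{equation}
As $\delta N/2\ge1$, induction gives $\varphi_N\ge1-1/L$ for all $N$. As $N^{k-1}(N-k+1)!\ge N!$, inequality \eqref{eq:rec} also gives $\varphi_N\ge C^{-N}N!$. Finally $F\le2^NN!\,I$, which bounds the condition number.
\end{proof}

Theorems~\ref{thm:geom} and~\ref{thm:upper}, together with \eqref{eq:frame}, prove part 1) of Theorem~\ref{thm:main}.

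\subsection{Below the Threshold}\label{sec:below}

Let $G=SO(3)$, let $L$ be an integer, and let $n_1,\dots,n_4$ be the tetrahedral unit vectors above. Choose coherent vectors $c_a\in V_L$ with momenta $Ln_a$. The complex conjugate $\bar c_a$ is coherent with momentum $-Ln_a$, and it is orthogonal to $c_a$. So
\[
x_a=(c_a+\bar c_a)/\sqrt2
\]
is a real unit vector, a sectoral harmonic about the axis $n_a$. Put $x=x_1\otimes x_2\otimes x_3\otimes x_4$.

\begin{lemma}[Tetrahedral invariant]\label{lem:tet}
For large $L$, the phases of the $c_a$ can be chosen so that $\norm{\Pi_{\le0}x}\ge C^{-1}L^{-3/4}$.
\end{lemma}

Fix such phases and let $\Phi=\Pi_{\le0}x/\norm{\Pi_{\le0}x}$. This is a real invariant unit tensor.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2)]
Identify $\mathrm{Hom}_G(V_L,V_L^{\otimes3})$ isometrically with the invariant tensors in $V_L^{\otimes4}$, and take the map corresponding to $\Phi$. There are three coupling trees, and each begins by joining a pair $\{a,a'\}$.

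The tensor $x_a\otimes x_{a'}$ is half the sum of four coherent products, with momenta $L(\pm n_a\pm n_{a'})$. Their lengths are $L\sqrt{4/3}$ and $L\sqrt{8/3}$, both at least $K+\varepsilon L$. Lemma~\ref{lem:conc} with $k=2$ gives $\norm{\Pi_Tx}\le2e^{-\varepsilon^2L/4}$ for each tree.

Group an admissible expansion by trees as $\Phi=\sum_T\Phi_T$. Then $\sum_T\norm{\Phi_T}^2=\norm{w}_2^2$, and
\[
C^{-1}L^{-3/4}\le\langle\Phi,x\rangle=\sum_T\langle\Phi_T,\Pi_Tx\rangle\le2\sqrt3\,e^{-\varepsilon^2L/4}\norm{w}_2 .\qedhere
\]
\end{proof}

\subsection{An Example with Three Inputs}\label{sec:example}

The lower bound concerns conditioning only, because $\Phi$ does have admissible expansions at $K=L$. To see this, write $V_L$ as the binary forms of degree $2L$, and let $[ij]$ be the determinant of the $i$-th and $j$-th pairs of variables. The $2L+1$ products
\[
([12][34])^k\,([13][24])^{2L-k},\qquad0\le k\le2L,
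\]
form a basis of the invariants of $V_L^{\otimes4}$. In the $k$-th product, the pair $\{1,2\}$ has weights at most $2L-k$ and the pair $\{1,3\}$ has weights at most $k$. One of these two numbers is at most $L$.

For three inputs, the threshold can also be seen at finite $L$. Let $J_S^2$ be the Casimir operator of the factors in $S$. On $\HH$,
\[
J_{12}^2+J_{13}^2+J_{23}^2=\sum_{j=0}^3l_j(l_j+1)\,I\le4L(L+1)\,I .
\]
For integer $K$ we have $J_S^2\ge(K+1)(K+2)(I-\Pi^S_{\le K})$. Therefore
\begin{equation}\label{eq:casimir}
F\ge\Bigl(3-\frac{4L(L+1)}{(K+1)(K+2)}\Bigr)I .
\end{equation}
At $K=L$, this bound is positive exactly when $L\le5$. At $K=\lceil\theta L\rceil$, it tends to $3-4/\theta^2$, which is positive exactly when $\theta>2/\sqrt3$.

\section{The Threshold for Equivariant Networks}\label{sec:networks}

Consider the real inputs $x^\pm=(x_1,x_2,x_3,\pm x_4)$ from Section~\ref{sec:below}. The quartic invariant defined by $\Phi$ takes opposite values on them, of absolute value at least $C^{-1}L^{-3/4}$.

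\begin{theorem}\label{thm:net}\leavevmode
\begin{enumerate}
\item[1)] If $K\ge2L/\sqrt3+C\sqrt{L\log L}$, then every real equivariant map \eqref{eq:maps} of norm at most one is computed exactly by a CG network of cutoff $K$, depth $N$ and parameter bound $2$.
\item[2)] If $L\le K\le(2/\sqrt3-\varepsilon)L$ with $\varepsilon>0$, then every CG network of cutoff $K$, depth $d$ and parameter bound $B$ satisfies
\[
\norm{s_d(x^+)-s_d(x^-)}\le(7B)^{3M}\exp\Bigl(-\frac{\varepsilon^2L}{2M}\Bigr),\qquad M=2^d .
\]
\end{enumerate}
\end{theorem}

For fixed $d$ and $\varepsilon$, a network below the threshold therefore needs $B\ge e^{\Omega(L)}$ to separate $x^+$ from $x^-$ by an inverse polynomial margin. The same is then true of approximating $\Phi$ on these two inputs with relative error $1/2$.

\begin{proof}
For 1), let $h_t$ consist of the constant $1$ and the outputs of all admissible tree matrices on all trees of height at most $t$ over subsets of the inputs. A tree with root subtrees $T_1,T_2$ is computed from the block $(T_1,T_2)$ of $h_t\otimes h_t$, by an orthogonal CG transform followed by a projection. The constant and the inputs are carried forward by multiplying them with the constant. Different trees use different blocks, so these layers have norm at most $1$. After $N-1$ layers, all trees are present. A last layer forms the combination with coefficients $w$, and its norm is $\norm{w}_2\le\sqrt2$ by Theorem~\ref{thm:upper}.

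For 2), we first freeze the gates and then restore them.

\smallskip
\emph{Step 1: frozen gates.} Replace each $W_t(s_t)$ by its value at the input $x^+$, and call the resulting polynomial features $g_t$. Then $g_t(x^+)=h_t(x^+)$. Write $h_0(x^+)$ as the sum of nine vectors: the constant, and $c_a/\sqrt2$ and $\bar c_a/\sqrt2$ in slot $a$. This expands $g_t(x^+)$ into at most $9^M$ terms. Each term is a complete binary tree with one of the nine vectors at each leaf.

Give these leaves the \emph{charges} $0$, $e_a$ and $-e_a$ in $\mathbb Z^4$, respectively. The charge $q$ of a node is the sum over its leaves, so its momentum is $L\sum_aq_an_a$. Passing to $x^-$ multiplies a term by $(-1)^{q_4}$, where $q$ is the charge of the root. Let $Q=\{0,\pm e_1,\dots,\pm e_4\}$. There are three cases.
\begin{itemize}
\item Some node has charge outside $Q$. A lowest such node has both children in $Q$, so its charge is $\pm2e_a$ or $\pm e_a\pm e_{a'}$ with $a\neq a'$. Its momentum has length at least $2L/\sqrt3$. The value at this node is an equivariant linear function of the product of its leaves, with weights at most $K$, so it factors through $\Pi_{\le K}$. By Lemma~\ref{lem:conc}, the whole term has norm at most $B^Me^{-\varepsilon^2L/(2M)}$.
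\item The root has charge $\pm e_a$. Its momentum has length $L\ge\varepsilon L$. The scalar part of the term factors through $\Pi_{\le0}$, so it obeys the same bound.
\item The root has charge $0$. Then the term is the same for $x^+$ and $x^-$.
\end{itemize}
Hence, for every $t\le d$, the scalar parts of $g_t(x^+)$ and $g_t(x^-)$ differ by at most
\[
\eta=2(9B)^Me^{-\varepsilon^2L/(2M)} .
\]

\emph{Step 2: restored gates.} Put $R_t=(3B)^{2^t}/B$, so that $R_0=3$ and $R_{t+1}=BR_t^2$. Both $h_t$ and $g_t$ have norm at most $R_t$ on $x^\pm$. Let $\Delta_t=\norm{h_t(x^-)-g_t(x^-)}$. Then $\Delta_0=0$ and $\norm{s_t(x^+)-s_t(x^-)}\le\Delta_t+\eta$. The two bounds on $W_t$ give
\[
\Delta_{t+1}\le B(\Delta_t+\eta)R_t^2+2BR_t\Delta_t,
\qquad\text{so}\qquad
\Delta_{t+1}+\eta\le4R_{t+1}(\Delta_t+\eta).
\]
Thus $\Delta_d+\eta\le4^d(3B)^{2M}\eta$. Since $2\cdot4^d\le3^M$ and $3\cdot9\cdot9\le7^3$, the stated bound follows.
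\end{proof}

\section{Extension to General Groups}\label{sec:groups}

\subsection{The Threshold Equals the Tree Constant}

Theorem~\ref{thm:upper} holds for every compact connected group. It is sharp for all of them.

\begin{theorem}\label{thm:lower}
Let $1\le\theta<\tau$ and $K=\theta L$. There are $N$ and $\gamma>0$ such that, for every large $L$, some $\lambda_0,\dots,\lambda_N$ of weight at most $L$ and some unit $f\in\HH$ have $\norm{w}_2\ge e^{\gamma L}$ in every admissible expansion.
\end{theorem}

\begin{proof}
Take a family that violates Definition~\ref{def:tau} with $\theta$ in place of $\tau$, and shrink it slightly. We obtain $y_1,\dots,y_N$ and $\rho>0$ such that the $y_j$ and their sum have norm at most $1-2\rho$, while every tree has a node whose sum has norm at least $\theta+2\rho$.

Each $Ly_j$ is conjugate to a point within bounded distance of a dominant weight. So there are coherent vectors $c_j\in V_{\lambda_j}$ with $\norm{m(c_j)-Ly_j}\le C$. Let $c$ be their product. For large $L$ we have $\norm{\lambda_j}\le L$, and Lemma~\ref{lem:conc} with $r=\rho L$ gives
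\[
\norm{\Pi_{\le L}c}^2\ge1/2,\qquad\norm{\Pi_Tc}\le e^{-\rho^2L/(8bN)}\quad\text{for all }T .
\]
Hence $c$ has a component of norm at least $L^{-C}$ in the isotypic space $\HH\otimes V_{\lambda_0}$ of some $\lambda_0$ of weight at most $L$. As a matrix, this component has rank at most $\dim V_{\lambda_0}\le L^C$. Its leading singular vector is a unit $f\in\HH$ with $\norm{f^*c}\ge L^{-C}$.

For an admissible expansion $f=\sum_Tf_T$, we have $f_T^*c=f_T^*\Pi_Tc$. Therefore
\[
L^{-C}\le\sum_T\norm{f_T}\,\norm{\Pi_Tc}\le\sqrt{2^NN!}\;e^{-\rho^2L/(8bN)}\norm{w}_2 .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:chain}
For $O(3)$, suppose that only path matrices are allowed, in all orders of the factors. Then the conclusion of Theorem~\ref{thm:lower} holds for every $1\le\theta<\sqrt6/2$.
\end{corollary}

\begin{proof}
The Steinitz constant of the Euclidean space $\R^D$ is at least $\sqrt{D+3}/2$ \citep{gs,barany}. For $D=3$ and $\theta<\sqrt6/2$, this means that some zero-sum family in the unit ball has a partial sum longer than $\theta$ in every ordering. Repeat the preceding proof with this family, letting $T$ run over chains.
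\end{proof}

\subsection{Cartesian Tensors in Dimension $n$}

For $G=SO(n)$, identify $E$ with the antisymmetric $n\times n$ matrices, of dimension $D=n(n-1)/2$. If the nonzero eigenvalues of $y$ are $\pm i\sigma_1,\pm i\sigma_2,\dots$, put $\norm{y}=\sum_j\abs{\sigma_j}$. Then $\norm{\lambda}$ is the least rank of a Cartesian tensor space that contains $V_\lambda$.

\begin{theorem}\label{thm:son}
For this norm and $n\ge3$, we have $\tau=\Theta(n^{3/2})$, with absolute implied constants.
\end{theorem}

\begin{proof}
Let $\abs{y}=(\sum_j\sigma_j^2)^{1/2}$ be the Euclidean norm of the $D$ entries above the diagonal. Then $\abs{y}\le\norm{y}\le\sqrt{n/2}\,\abs{y}$. The coordinate vectors $e_1,\dots,e_D$ have norm $1$, and the dual norm is the operator norm.

\smallskip
\emph{Upper bound.} We use the rounding argument of \citet{bg}. Given vectors with $\abs{y_j}\le1$, a vertex of the polytope $\{t:\ \abs{t_j}\le1,\ \sum_jt_jy_j=0\}$ has at most $D$ coordinates other than $\pm1$. Round these to independent signs with means $t_j$. The expected squared length of the signed sum is at most $D$, so some choice has length at most $\sqrt D$.

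Now let $S$ have at least two elements and sum $s$. Give two of its elements opposite signs, and sign the others as above. This splits $S$ into two nonempty parts with sums $(s\pm v)/2$, where $\abs{v}\le2+\sqrt D$. Splitting repeatedly from the root keeps every node sum at Euclidean length at most $2+\sqrt D$. Hence $\tau\le\sqrt{n/2}\,(2+\sqrt D)$. By equivalence of norms, the same argument shows that every tree constant is finite.

\smallskip
\emph{Lower bound.} For $a\in\{0,1\}^D$, take the vectors $e_j$ with $a_j=1$, together with $D$ copies of $-a/D$. This is a zero-sum family in the unit ball. In any coupling tree, descend from the root into the child that holds more of the copies. We reach a node that holds a fraction $t\in[1/3,2/3]$ of them. So there is a vector
\[
Y=z-ta,\qquad z\in\mathbb Z^D,\quad\norm{Y}\le\tau .
\]
The $3$-Lipschitz function $\chi(u)=\min\{1,3\operatorname{dist}(u,\mathbb Z)\}$ recovers $a$ from $Y$, since $\chi(Y_j)=a_j$.

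Let $\xi_1,\dots,\xi_D$ be independent uniform signs. The contraction inequality \citep[Theorem~4.12]{lt} says that applying a $3$-Lipschitz function to each coordinate of a bounded set multiplies $\mathbb E\sup_Y\sum_j\xi_jY_j$ by at most $3$. Therefore
\[
\frac D2=\mathbb E\max_a\sum_j\xi_ja_j
\le\mathbb E\sup_{\norm{Y}\le\tau}\sum_j\xi_j\chi(Y_j)
\le3\tau\,\mathbb E\norm{\xi}_* .
\]
A random antisymmetric sign matrix has expected operator norm $O(\sqrt n)$ \citep[Section~4.4]{versh}. Hence $\tau=\Omega(n^{3/2})$.
\end{proof}

\section{Related Works}\label{sec:related}

The role of high weights in equivariant networks has mostly been studied through exact expressivity. \citet{dym} prove universality when the weights may grow. \citet{joshi} and \citet{cen} show that low weights lose information on symmetric inputs. \citet{liu} construct minimal generators for equivariant polynomial features. Another line of work lowers the cost of a CG product at a given cutoff \citep{xie,bochkarev}. These results do not bound the parameters needed to imitate high weights by low ones. \citet{parsaeifard} observe numerically that some atomic descriptors are almost constant along families of different environments, which is a failure of stability of a related kind. We know of no earlier stability threshold for the cutoff.

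Our analytic tools are classical. Coupling trees come from angular momentum theory \citep{yutsis}, and their classical limits are the triangulated polygons of \citet{km}. The operators $\Theta_A$ belong to the coherent state method of \citet{berezin}, \citet{lieb} and \citet{simon}. Lemma~\ref{lem:conc} is a large deviation estimate of the type proved by \citet{kw}. The invariant tensor attached to a tetrahedron, and the asymptotics of its norm, are due to \citet{ls}.

On the geometric side, Definition~\ref{def:tau} with chains in place of trees is essentially the Steinitz problem \citep{gs,barany}. The closest result we know to Theorem~\ref{thm:geom} is that of \citet{abg}, who bound the shortest subset sum of a prescribed size. We have not found the tree constant of $\R^3$ in the literature.

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the Path Bases}

The basis of \citet{shao} uses one chain and all weights. Ours is a redundant system that uses all trees and bounded weights. Theorem~\ref{thm:main} supports their case for high ranks, since weights beyond those of the inputs are needed for stability even where they add no new maps. It also limits that case, since a factor of $2/\sqrt3$ suffices at every body order. Corollary~\ref{cor:chain} shows that branching is necessary to reach this factor, as $\sqrt6/2\approx1.225$ exceeds $2/\sqrt3\approx1.155$.

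\subsection{Scope}

The threshold is asymptotic in $L$, and we have not computed the constant $C$. At $K=L$, the exponent $\varepsilon^2/4$ is about $0.006$. Our lower bound therefore concerns large band limits, and does not explain the behavior of current interatomic potentials. For the three-input couplings of such models, inequality \eqref{eq:casimir} is the relevant statement.

The networks in part 1) of Theorem~\ref{thm:net} are wide, and we make no claim about their cost. Part 2) gives no information once the depth reaches about $\frac12\log_2L$. It also does not cover pointwise nonlinearities on a spherical grid, which create weights above the cutoff internally.

\section{Conclusion}\label{sec:conclusion}

For every compact connected group, the stable cutoff for inputs of weight $L$ is $(\tau+o(1))L$, where $\tau$ is the tree constant of the Lie algebra. This constant is $2/\sqrt3$ for $O(3)$ and has order $n^{3/2}$ for $SO(n)$. Two questions remain open here: its exact value for $SO(n)$ with $n\ge4$, and whether logarithmic depth restores stability at cutoff $L$.

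\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
After passing to a finite cover, $G$ is the product of a torus and a simply connected group. Every dominant $\lambda$ is then a sum of at most $C\norm{\lambda}$ members of a fixed finite set, namely the fundamental weights and the basic characters of the torus with both signs. A coherent vector of $V_\lambda$ is a tensor product of coherent vectors of these representations.

Hoeffding's lemma states that a random variable $X$ with values in an interval of length $a$ satisfies $\mathbb Ee^X\le e^{\mathbb EX+a^2/8}$. Applying it to the spectral distribution of $\zeta$ in each factor gives
\begin{equation}\label{eq:mgf}
\langle c,e^\zeta c\rangle\le\exp\bigl(m(\zeta)+bkL\norm{\zeta}_*^2\bigr)
\end{equation}
for a constant $b$. For $SO(3)$ there are at most $2kL$ factors of spin $1/2$, on which $\zeta$ has eigenvalues $\pm\norm{\zeta}_*/2$. So $b=1/4$ in that case. Put $t=r/(2bkL)$.

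For 1), choose $\zeta$ with $\norm{\zeta}_*=t$ and $m(\zeta)=-t\norm{m}$. The eigenvalues of $\zeta$ on $V_\lambda$ are at least $-t\norm{\lambda}$, so $e^\zeta\ge e^{-tK}\Pi_{\le K}$. By \eqref{eq:mgf},
\[
\norm{\Pi_{\le K}c}^2\le e^{-tr+bkLt^2}=e^{-r^2/(4bkL)} .
\]

For 2), let $\norm{\lambda}>K$ and let $\Pi_\lambda$ be the isotypic projection. Choose $\zeta$ with $\norm{\zeta}_*=t$ and $\lambda(\zeta)=t\norm{\lambda}$. The average of $e^{\mathrm{Ad}(g)\zeta}$ over $G$ is a positive scalar on each isotypic component. On that of $\lambda$, it equals $\operatorname{tr}_{V_\lambda}(e^\zeta)/\dim V_\lambda\ge e^{t\norm{\lambda}}/\dim V_\lambda$. Averaging \eqref{eq:mgf} gives
\[
\norm{\Pi_\lambda c}^2\le\dim V_\lambda\cdot e^{-t\norm{\lambda}+t\norm{m}+bkLt^2}\le\dim V_\lambda\cdot e^{-r^2/(4bkL)} .
\]
Only weights $\norm{\lambda}\le kL$ occur, and summing over them proves 2).
\end{proof}

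\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $\Pi'=I-\Pi$. The positive operator $\Pi'\Theta_A\Pi'$ has trace at most $\eta\dim\mathcal V$, which proves the first bound. Since $0\le\Theta_A\le I$,
\[
\norm{\Pi'\Theta_A}^2=\norm{\Pi'\Theta_A^2\Pi'}\le\eta\dim\mathcal V .
\]
The second bound follows from $\Theta_A-\Pi\Theta_A\Pi=\Pi'\Theta_A+\Pi\Theta_A\Pi'$. If only the factors in $S$ are involved, all these operators are the identity on the other factors, and we argue in $\bigotimes_{j\in S}V_{\lambda_j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
Suppose not. For each $i$, take a counterexample with $k_0=N_0=i$ and $\delta=1/i$. Along a subsequence, the empirical measures of these families converge weakly to a probability measure $\mu$ on the unit ball with mean zero.

Fix $k\ge2$. The proportion of $k$-tuples whose sum has norm at most $1/2$ tends to zero, since tuples with a repeated index are negligible. By weak convergence, the open set
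\[
U_k=\{(z_1,\dots,z_k):\norm{z_1+\dots+z_k}<1/2\}
\]
has $\mu^{\otimes k}$-measure zero.

On the other hand, $0$ lies in the convex hull of the compact set $\operatorname{supp}\mu$. Write $0=\sum_{j=1}^pt_jz_j$ with $t_j>0$ and $z_j\in\operatorname{supp}\mu$. Dirichlet's theorem on simultaneous approximation gives arbitrarily large integers $q$, and integers $a_j\ge0$, with $\sum_j\abs{qt_j-a_j}<1/2$. Then $\norm{\sum_ja_jz_j}<1/2$, and $k=\sum_ja_j\ge2$ for large $q$. Listing each $z_j$ exactly $a_j$ times gives a point of $U_k$ in the support of $\mu^{\otimes k}$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tet}]
Let $c=c_1\otimes\dots\otimes c_4$, and let $g$ be the rotation through the angle $2\beta\in[0,\pi]$ about the unit vector $u$. Then
\[
\norm{\Pi_{\le0}c}^2=\int_{SO(3)}\langle c,gc\rangle\,dg,\qquad
\langle c,gc\rangle=\prod_{a=1}^4(\cos\beta-i\sin\beta\;u\cdot n_a)^{2L}.
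\]
The product has modulus less than $1$ unless $\beta=0$. We have $\sum_an_a=0$ and $\sum_a(u\cdot n_a)^2=4/3$, so near $\beta=0$ it equals $\exp(-\frac83L\beta^2+O(L\beta^3))$. Laplace's method in three dimensions shows that $L^{3/2}\norm{\Pi_{\le0}c}^2$ tends to a positive constant.

Now multiply the $c_a$ by independent uniform phases. The tensor $x$ is one quarter of a sum of $16$ coherent products, which carry distinct characters of these phases. One of them is $c$. Hence the mean of $\norm{\Pi_{\le0}x}^2$ is at least $\norm{\Pi_{\le0}c}^2/16$, and some choice of phases attains at least the mean.
\end{proof}

\end{document}
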